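\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\MISE}{\operatorname{MISE}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Network histograms and a short proof of the oracle error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bandwidth of a network histogram is chosen by minimizing a bound, due to
Olhede and Wolfe, on the mean integrated square error of an oracle estimator.
Here we prove that bound in three short steps. We condition on the latent
positions of the nodes, compare each edge probability in a bin directly with
the graphon at the point being estimated, and integrate. No covariances between
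edges, bin averages of the graphon, or quadrature estimates are needed. The
argument covers every H\"older exponent in $(0,1]$, bounds the error at each
point and for each network size, and halves one constant of the original
theorem.
\end{abstract}

This article gives a short, self-contained proof of the oracle bandwidth
selection theorem of Olhede and Wolfe~\cite[Theorem~1]{OW}. Their network
histogram divides the nodes of a graph into groups of size $h$ and records the
density of edges between each pair of groups. The theorem bounds the error of
this summary when an oracle supplies the grouping. Its constants matter as well
as its rate, since they determine the bandwidth used in
practice~\cite{OW,nethist}.

The original proof approximates the unconditional mean and variance of every
bin height. This raises two difficulties. Edges that have been sorted by the
oracle are dependent, so their covariances must be bounded. Their moments are
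also expressed through values of the graphon on a grid, so sums of the graphon
and of its square must be converted into integrals, with a separate calculation
for the triangular sums on the diagonal. Altogether the proof draws on a
proposition and five lemmas. Neither difficulty arises if bias and variance are
separated \emph{conditionally} on the latent positions, one point at a time.
The edges are then independent, and each term of a bin average can be compared
with the target value on its own.

The tools we use are familiar. Conditioning on the design and applying Jensen's
inequality is the classical treatment of local averaging in
regression~\cite{Stone,GKKW}, and Chan and Airoldi~\cite[Lemma~4]{CA} use
independence in this way to bound the noise in oracle block averages of dense
graphs. The mean and variance of uniform order statistics are combined with
H\"older continuity in~\cite{WO,OW}, and by Borgs, Chayes and
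Smith~\cite[Lemma~15]{BCS}, whose argument is the closest to our second step.
Gao, Lu and Zhou~\cite{GLZ} and Klopp, Tsybakov and Verzelen~\cite{KTV} treat
the harder problem in which the grouping is estimated; their bounds have
unspecified constants, and so do not imply the theorem. Song and
Olhede~\cite{SO} extend the theorem to multilayer networks, with proofs in a
supplement that we have not examined. Our contribution is to show that a single
pointwise comparison yields the whole theorem, constants included.

\section{From latent positions to the oracle histogram}

\subsection{The network model}

Let the graphon $f\colon(0,1)^2\to[0,\infty)$ be symmetric, with $\iint f=1$.
Suppose that for some $M>0$ and $0<\alpha\le1$,
\begin{equation}\label{eq:holder}
|f(x,y)-f(x',y')|^2\le M^2\bigl\{(x-x')^2+(y-y')^2\bigr\}^{\alpha}
\end{equation}
throughout the square. By the mean value theorem, this holds with $\alpha=1$ if
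$f$ is differentiable and $|\nabla f|\le M$. Since $f$ has average $1$ and any
two of its values differ by at most $\sqrt2M$, we have $f\le1+\sqrt2M$.

Let $\rho_n>0$ satisfy $\rho_nf\le1$; integrating shows that $\rho_n\le1$. The
$n$ nodes receive independent $\operatorname{Uniform}(0,1)$ positions
$\xi=(\xi_1,\dots,\xi_n)$. Given $\xi$, the symmetric adjacency matrix $A$ has
independent entries
\begin{equation}\label{eq:model}
A_{ij}\mid\xi\sim\operatorname{Bernoulli}\bigl(\rho_nf(\xi_i,\xi_j)\bigr),
\qquad 1\le i<j\le n.
\end{equation}
This is the model of~\cite{OW}. That article also assumes that $f$ is bounded
away from $0$, that $\rho_nf$ is bounded away from $1$, and that $\rho_n$ is
non-increasing with $n\rho_n/\log^3n\to\infty$. Of these conditions we need
only the consequence $n^2\rho_n\to\infty$, and only for the last assertion of
the theorem.

\subsection{The oracle estimator and its error}

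The oracle knows $\rho_n$ and the order of the positions. From now on we
therefore number the nodes so that
\[
\xi_1<\xi_2<\dots<\xi_n .
\]
This renumbering depends on the positions alone, so the edges remain
conditionally independent with law~\eqref{eq:model}.

Fix an integer bandwidth $2\le h\le n$, and write $n=hk+r$ with $0\le r<h$.
Split $\{1,\dots,n\}$ into consecutive groups $G_1,\dots,G_k$, the last of size
$h+r$ and the others of size $h$. To group $a$ corresponds the interval
\[
\omega_a=\bigcup_{i\in G_a}\Bigl(\frac{i-1}{n},\frac in\Bigr],
\qquad\text{of length}\quad w_a=\frac{|G_a|}{n}\le\frac{2h}{n}.
\]
Put $R_{ab}=G_a\times G_b$ for $a\ne b$, and
$R_{aa}=\{(i,j)\in G_a\times G_a:i<j\}$. Thus $R_{ab}$ lists each possible edge
between groups $a$ and $b$ exactly once, as in~\cite[Appendix~A]{OW}. The
oracle estimator is
\[
\hat f^*(x,y)=\frac1{|R_{ab}|}\sum_{(i,j)\in R_{ab}}\frac{A_{ij}}{\rho_n},
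\qquad (x,y)\in\omega_a\times\omega_b .
\]
Its mean integrated square error is defined through an infimum over
measure-preserving bijections $\sigma$ of $[0,1]$, which we bound by taking
$\sigma$ to be the identity:
\begin{equation}\label{eq:mise}
\begin{split}
\MISE(\hat f^*)
&=\E\inf_\sigma\iint\bigl|\hat f^*(\sigma(x),\sigma(y))-f(x,y)\bigr|^2\,dx\,dy\\
&\le\iint\E\bigl|\hat f^*(x,y)-f(x,y)\bigr|^2\,dx\,dy .
\end{split}
\end{equation}

\section{Bounding the error and choosing the bandwidth}

\subsection{The oracle error bound}

Assertions~\eqref{eq:ow}--\eqref{eq:rate} below make up Theorem~1
of~\cite{OW}, and~\eqref{eq:main} supplies the extension to H\"older graphons
indicated there.

\begin{theorem}[Oracle error and bandwidth]\label{thm}
Let $f$ satisfy~\eqref{eq:holder}, and let $h=o(n)$. Then as $n\to\infty$,
\begin{equation}\label{eq:main}
\MISE(\hat f^*)\le
\Bigl[M^2\Bigl\{2\Bigl(\frac hn\Bigr)^2+\frac1{2n}\Bigr\}^{\alpha}
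+\frac1{h^2\rho_n}\Bigr]\{1+o(1)\}.
\end{equation}
In particular, if $f$ is differentiable with $|\nabla f|\le M$, then
\begin{equation}\label{eq:ow}
\MISE(\hat f^*)\le
M^2\Bigl\{2\Bigl(\frac hn\Bigr)^2+\frac1n+\frac1{M^2h^2\rho_n}\Bigr\}\{1+o(1)\}.
\end{equation}
The leading expression in~\eqref{eq:ow} is smallest at
\begin{equation}\label{eq:hstar}
h^*=(2M^2\rho_n)^{-1/4}\sqrt n,
\end{equation}
and if $n^2\rho_n\to\infty$ and $h$ is $h^*$ rounded to an integer, then
\begin{equation}\label{eq:rate}
\MISE(\hat f^*)\le
M^2\Bigl[\frac2M\Bigl\{\binom n2\rho_n\Bigr\}^{-1/2}+\frac1n\Bigr]\{1+o(1)\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a point $(x,y)$ in the bin $\omega_a\times\omega_b$, and set
\[
g(x,y)=\frac1{|R_{ab}|}\sum_{(i,j)\in R_{ab}}f(\xi_i,\xi_j).
\]
Functions written without arguments are evaluated at $(x,y)$.

\emph{Step 1: condition.} Given $\xi$, the estimator $\hat f^*$ is an average
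of $|R_{ab}|$ independent variables $A_{ij}/\rho_n$, with means
$f(\xi_i,\xi_j)$ and variances at most $f(\xi_i,\xi_j)/\rho_n$. Its conditional
mean is therefore $g$, and
\begin{equation}\label{eq:split}
\E|\hat f^*-f|^2\le\E|g-f|^2+\frac{\E g}{\rho_n|R_{ab}|}.
\end{equation}

\emph{Step 2: compare.} The order statistic $\xi_i$ has mean $i/(n+1)$, which
lies between $(i-1)/n$ and $i/n$, and variance at most $1/(4n)$; these textbook
facts are proved in Appendix~\ref{app}. For $i\in G_a$, both $\E\xi_i$ and $x$
thus belong to $\omega_a$, so that $\E(\xi_i-x)^2\le w_a^2+1/(4n)$. Likewise
$\E(\xi_j-y)^2\le w_b^2+1/(4n)$ for $j\in G_b$. By convexity of the square,
then~\eqref{eq:holder}, and then concavity of $t\mapsto t^\alpha$,
\begin{align*}
\E|g-f|^2
&\le\frac{M^2}{|R_{ab}|}\sum_{(i,j)\in R_{ab}}
\E\bigl\{(\xi_i-x)^2+(\xi_j-y)^2\bigr\}^\alpha\\
&\le M^2\Bigl(w_a^2+w_b^2+\frac1{2n}\Bigr)^\alpha=:\varepsilon_{ab}^2 .
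\end{align*}
This also gives $\E g\le f+\varepsilon_{ab}$, and so~\eqref{eq:split} becomes
\begin{equation}\label{eq:point}
\E|\hat f^*-f|^2\le\varepsilon_{ab}^2+\frac{f+\varepsilon_{ab}}{\rho_n|R_{ab}|}.
\end{equation}

\emph{Step 3: integrate.} Put
$\varepsilon=M\{2(h/n)^2+1/(2n)\}^{\alpha/2}$. If $a\ne b$ and $a,b<k$, then
$\varepsilon_{ab}=\varepsilon$ and $|R_{ab}|=h^2$. The other bins have total
area at most $(k-1)(h/n)^2+2w_k\le5h/n$, and on them
$\varepsilon_{ab}\le2\varepsilon$ and $|R_{ab}|\ge\binom h2\ge h^2/4$.
Substituting~\eqref{eq:point} into~\eqref{eq:mise}, and using $\iint f=1$ and
$f\le1+\sqrt2M$, we find
\begin{equation}\label{eq:finite}
\MISE(\hat f^*)\le\varepsilon^2+\frac{1+\varepsilon}{h^2\rho_n}
+\frac{20h}{n}\Bigl(\varepsilon^2+\frac{1+\sqrt2M+2\varepsilon}{h^2\rho_n}\Bigr).
\end{equation}
As $h/n$ and $\varepsilon$ tend to zero, this proves~\eqref{eq:main}. Taking
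$\alpha=1$ gives~\eqref{eq:ow}.

It remains to minimize. The terms $2M^2h^2/n^2$ and $1/(h^2\rho_n)$ have a
product free of $h$, so their sum is least when they are equal. This happens at
$h=h^*$, where the sum is
$2M(n^2\rho_n/2)^{-1/2}\le2M\{\binom n2\rho_n\}^{-1/2}$. We have
$h^*/n=(2M^2n^2\rho_n)^{-1/4}\to0$, and $h^*\to\infty$ because $\rho_n\le1$.
Hence~\eqref{eq:ow} applies to the rounded bandwidth, and rounding costs only a
factor $1+o(1)$. This proves~\eqref{eq:rate}.
\end{proof}

The proof gives more than the theorem asks. The bounds~\eqref{eq:point}
and~\eqref{eq:finite} hold for all $2\le h\le n$, and the $o(1)$
in~\eqref{eq:main} is uniform over $\rho_n$ and over graphons with given $M$
and $\alpha$. The term $M^2/n$ in~\eqref{eq:ow} is also halved
in~\eqref{eq:main}. In~\cite{OW} the fluctuation of the positions contributes
$M^2/(2n)$ twice, through the bias and through the covariances, whereas here it
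is counted once.

\subsection{Smaller constants}

The proof of Theorem~\ref{thm} is complete. As a supplement, we note that the
squared distances bounded in Step~2 can be averaged exactly. This lowers the
constants $2$ and $1$ of the first two terms in~\eqref{eq:ow} to $1/3$.

\begin{proposition}[Averaged comparison]\label{prop}
Let $f$ satisfy~\eqref{eq:holder}, and let $h=o(n)$. Then
\[
\MISE(\hat f^*)\le
\Bigl[M^2\Bigl\{\frac13\Bigl(\frac hn\Bigr)^2+\frac1{3n}\Bigr\}^{\alpha}
+\frac1{h^2\rho_n}\Bigr]\{1+o(1)\}.
\]
\end{proposition}

\begin{proof}
Step~3 bounds the integral of the last term in~\eqref{eq:split} by
$\{1+o(1)\}/(h^2\rho_n)$, so only $\iint\E|g-f|^2$ needs attention.
Independently of $\xi$, draw $(X,Y)$ uniformly from the square. If it falls in
$\omega_a\times\omega_b$, draw $(I,J)$ uniformly from the pairs of distinct
indices in $G_a\times G_b$. Since $f$ is symmetric,
$g(X,Y)=\E\{f(\xi_I,\xi_J)\mid X,Y,\xi\}$. The pairs $(\xi_I,X)$ and
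$(\xi_J,Y)$ have the same law, so as in Step~2,
\[
\iint\E|g-f|^2\le M^2\bigl\{2\E(\xi_I-X)^2\bigr\}^\alpha .
\]
Given $X$, the index $I$ is uniform on the corresponding group. Hence $I$ is
uniform on $\{1,\dots,n\}$, and $\xi_I$, like $X$, is uniform on $(0,1)$. Let
$C$ be the midpoint of the interval $\omega_a$ containing $X$, and let
$S=\sum_aw_a^3$. Then $\E(\xi_I\mid X)=(nC+\frac12)/(n+1)$, and the law of
total variance gives $\cov(C,X)=\var C=(1-S)/12$. Therefore
\[
\E(\xi_I-X)^2=\frac16-2\cov(\xi_I,X)
=\frac16-\frac{n(1-S)}{6(n+1)}\le\frac16\Bigl(S+\frac1n\Bigr).
\]
The claim follows from $S\le(h/n)^2+(2h/n)^3$.
\end{proof}

\section{Discussion}

The simplification can be located precisely in the appendix of~\cite{OW}.
Step~2 does the work of its Lemmas~1 and~3 at once: the smoothing and
resolution terms are the two parts of
$\E(\xi_i-x)^2=(\E\xi_i-x)^2+\var\xi_i$. The variances and covariances of
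sorted edges (Lemma~2), both quadrature bounds (Lemmas~4 and~5), and the
two-sided moment approximations built from them (Proposition~1) are not needed.
Diagonal bins require no calculation of their own, because Step~2 bounds every
summand by the same quantity and so never uses the shape of $R_{ab}$.

The argument uses the Bernoulli law only through its mean and the fact that its
variance is at most its mean. It therefore applies unchanged to Poisson edge
counts. It also applies to a sum of conditionally independent layers sharing
$f$ and $\xi$, with $\rho_n$ replaced in~\eqref{eq:main} by the sum of their
sparsity parameters. This recovers the first error bound
of~\cite[Theorem~4.3]{SO}.

As in~\cite{OW}, these results concern the oracle grouping, and $h^*$ minimizes
an upper bound that need not equal the error. For $\alpha=1$, the smaller bound
of Proposition~\ref{prop} is minimized at $6^{1/4}h^*$. Estimating the grouping
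from the data carries a further cost, which is studied in~\cite{WO,GLZ,KTV}.

\appendix

\section{An auxiliary fact about order statistics}\label{app}

The following is classical (see, e.g.,~\cite{DN}); we include a standard proof
for completeness.

\begin{lemma}[Moments of $\xi_i$]
Let $\xi_i$ be the $i$th smallest of $n$ independent
$\operatorname{Uniform}(0,1)$ variables, and let $p=i/(n+1)$. Then $\E\xi_i=p$
and $\var\xi_i=p(1-p)/(n+2)\le1/(4n)$.
\end{lemma}

\begin{proof}
Add two further independent uniform points, $V$ and then $V'$. By
exchangeability, $V$ is equally likely to fall in each of the $n+1$ gaps left
by the sample, so $\E\xi_i=\Prob(V<\xi_i)=p$. Given that $V<\xi_i$, the point
$V'$ is equally likely to fall in each of $n+2$ gaps, of which $i+1$ lie below
$\xi_i$. Thus $\E\xi_i^2=\Prob(V<\xi_i,\,V'<\xi_i)=p(i+1)/(n+2)$, and
subtracting $p^2$ gives the variance.
\end{proof}

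\end{document}
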